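\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{\textbf{A Short Convergence Proof for the Alternating Method for
Common Solutions to Variational Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Censor, Gibali and
Reich on their alternating method for the Common Solutions to Variational
Inequalities Problem (CSVIP). One expansion of a square shows both that the
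iterates converge weakly and that their projections onto the solution set
converge strongly to the same point. Neither the theory of averaged operators,
nor Opial's lemma, nor a Cauchy sequence argument is needed.
\end{abstract}

\textbf{2020 MSC}: 47H05, 47H09, 47J20, 49J40

\section{Introduction}

The \textit{Common Solutions to Variational Inequalities Problem} (CSVIP),
studied in \cite{cgr-svip,cgrs}, asks for one point that solves several
variational inequalities, each with its own set and its own operator. For two
sets it reads as follows.

\begin{problem}
\label{prob}Suppose that $C$ and $Q$ are nonempty, closed and convex sets in a
real Hilbert space $\mathcal{H}$ and that
$f,g:\mathcal{H}\rightarrow\mathcal{H}$. Find $x^{\ast}\in C\cap Q$ with
\begin{align}
\langle f(x^{\ast}),x-x^{\ast}\rangle & \geq0\text{ for all }x\in C,
\label{eq:vip1}\\
\langle g(x^{\ast}),y-x^{\ast}\rangle & \geq0\text{ for all }y\in Q.
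\label{eq:vip2}
\end{align}
\end{problem}

Write $SOL(C,f)$ for the set of $x^{\ast}\in C$ satisfying (\ref{eq:vip1}),
define $SOL(Q,g)$ likewise, and put $\Gamma:=SOL(C,f)\cap SOL(Q,g)$.

When $f=g=0$, a point of $\Gamma=C\cap Q$ can be approached by projecting onto
$Q$ and $C$ in turn. Von Neumann \cite{Neumann} proved strong convergence for
subspaces, and in 1965 Bregman \cite{Bregman} proved weak convergence for
intersecting closed convex sets. In 2012 Censor, Gibali and Reich \cite{cgr}
replaced the two projections with $P_{Q}(I-\lambda g)$ and
$P_{C}(I-\lambda f)$, where $f$ and $g$ are inverse strongly monotone. Their
main result \cite[Theorem 3.5]{cgr} says that the iterates $x^{k}$ converge
weakly to some $x^{\ast}\in\Gamma$ and that
$P_{\Gamma}(x^{k})\rightarrow x^{\ast}$ in norm.

Their proof first shows that the composition of the two operators is averaged
and has fixed point set $\Gamma$. Then, besides the fact that all weak cluster
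points lie in $\Gamma$, it depends on three separate limit arguments:

(a) two weak cluster points must coincide (Opial's lemma, which enters through
his convergence theorem \cite{Opial});

(b) $\{P_{\Gamma}(x^{k})\}$ is a Cauchy sequence (a lemma of Takahashi and
Toyoda \cite[Lemma 3.2]{tt});

(c) the limits found in (a) and (b) are equal.

\noindent This is also the textbook route \cite[Section 5.1]{bc}; for recent
accounts of (a), see \cite{ab,blyl}. The most economical arrangement known to
us avoids (a) by proving (b) and then carrying out (c) for each weak cluster
point; compare \cite[Theorem 2.16]{bb} and \cite[Fact 2.1(vii)]{bdm}.

Here all three are replaced with the single line (\ref{eq:key}), which shows
that $P_{\Gamma}(x^{k})$ converges to any given weak cluster point. The
calculus of averaged operators is replaced with one known inequality,
(\ref{eq:res}), which we prove in full. The contribution lies in the proof and
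not in the statements; Remark \ref{rem:credit} records the origin of each
ingredient.

The two inequalities are established in Section \ref{sec:prelim}, and the
theorem is deduced in Section \ref{sec:alg}. Section \ref{sec:general} treats
finitely many variational inequalities.

\section{Preliminaries\label{sec:prelim}}

Throughout, $\mathcal{H}$ is a real Hilbert space. The symbols $\rightarrow$
and $\rightharpoonup$ stand for strong and weak convergence, and a weak cluster
point is the weak limit of a subsequence.

Only two basic facts are used without proof. First, each bounded sequence in
$\mathcal{H}$ has a weak cluster point. Second, if $D\subset\mathcal{H}$ is
nonempty, closed and convex, then each $x\in\mathcal{H}$ has a unique nearest
point $P_{D}(x)$ in $D$, and
\begin{equation}
p=P_{D}(x)\iff p\in D\text{ and }\langle x-p,p-q\rangle\geq0\text{ for all
}q\in D. \label{eq:proj}
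\end{equation}

\begin{definition}
(i) For $\alpha>0$, an operator $h:\mathcal{H}\rightarrow\mathcal{H}$ is
$\alpha$-\texttt{inverse strongly monotone} ($\alpha$-ism) if
\[
\langle h(x)-h(y),x-y\rangle\geq\alpha\Vert h(x)-h(y)\Vert^{2}\text{ for all
}x,y\in\mathcal{H}.
\]

(ii) A sequence $\{x^{k}\}_{k=0}^{\infty}$ is \texttt{Fej\'{e}r-monotone} with
respect to $S\subset\mathcal{H}$ if $\{\Vert x^{k}-z\Vert\}_{k=0}^{\infty}$ is
nonincreasing for each $z\in S$.
\end{definition}

The first lemma describes one step of the method.

\begin{lemma}
\label{lem:res}Let $D\subset\mathcal{H}$ be nonempty, closed and convex, let
$h$ be $\alpha$-ism, and let $\lambda\in(0,2\alpha)$. Put
$c:=1-\lambda/(2\alpha)>0$. Then the \texttt{residual}
$r:=I-P_{D}(I-\lambda h)$ of the pair $(D,h)$ satisfies
\begin{equation}
2\langle r(x)-r(y),x-y\rangle\geq(1+c)\Vert r(x)-r(y)\Vert^{2}\text{ for all
}x,y\in\mathcal{H}. \label{eq:res}
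\end{equation}
Moreover:

(i) $SOL(D,h)=r^{-1}(0)$, and this set is closed and convex.

(ii) $\Vert x-r(x)-z\Vert^{2}\leq\Vert x-z\Vert^{2}-c\Vert r(x)\Vert^{2}$
whenever $x\in\mathcal{H}$ and $r(z)=0$.

(iii) If $\{v^{j}\}$ is bounded, $v^{j}\rightharpoonup w$ and
$r(v^{j})\rightarrow0$, then $r(w)=0$.
\end{lemma}

\begin{proof}
Put $a:=x-y$, $b:=\lambda(h(x)-h(y))$ and $e:=r(x)-r(y)$. The points
$p:=x-r(x)$ and $q:=y-r(y)$ are the projections of $x-\lambda h(x)$ and
$y-\lambda h(y)$ onto $D$, so by (\ref{eq:proj}),
\[
\langle r(x)-\lambda h(x),p-q\rangle\geq0\quad\text{and}\quad
\langle r(y)-\lambda h(y),q-p\rangle\geq0.
\]
Adding gives $\langle e-b,a-e\rangle\geq0$. Since
$\langle b,a\rangle\geq(\alpha/\lambda)\Vert b\Vert^{2}$,
\[
\langle e,a\rangle\geq\Vert e\Vert^{2}-\langle b,e\rangle+\frac{\alpha
}{\lambda}\Vert b\Vert^{2}=\frac{1+c}{2}\Vert e\Vert^{2}+\frac{\alpha}{\lambda
}\Big\Vert b-\frac{\lambda}{2\alpha}e\Big\Vert^{2},
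\]
and (\ref{eq:res}) follows.

(i) By (\ref{eq:proj}), $r(z)=0$ means that $z\in D$ and
$\lambda\langle h(z),v-z\rangle\geq0$ for all $v\in D$, that is,
$z\in SOL(D,h)$. Also, $r^{-1}(0)$ is an intersection of closed convex sets:
\[
r^{-1}(0)=\bigcap_{x\in\mathcal{H}}\left\{  z\mid2\langle r(x),x-z\rangle
\geq(1+c)\Vert r(x)\Vert^{2}\right\}  .
\]
Here $\subset$ is (\ref{eq:res}), and $\supset$ follows by taking $x=z$.

(ii) The left-hand side equals
$\Vert x-z\Vert^{2}-2\langle r(x),x-z\rangle+\Vert r(x)\Vert^{2}$. Apply
(\ref{eq:res}) with $y=z$.

(iii) Take $x=v^{j}$ and $y=w$ in (\ref{eq:res}). The left-hand side tends to
$0$ and the right-hand side to $(1+c)\Vert r(w)\Vert^{2}$.
\end{proof}

The second lemma takes the place of (a), (b) and (c).

\begin{lemma}
\label{lem:key}Let $\{x^{k}\}_{k=0}^{\infty}$ be Fej\'{e}r-monotone with
respect to a nonempty set $S$ which contains all its weak cluster points.
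Suppose that $u^{k}$ is a point of $S$ nearest to $x^{k}$. Then there is
$x^{\ast}\in S$ such that $x^{k}\rightharpoonup x^{\ast}$ and
$u^{k}\rightarrow x^{\ast}$.
\end{lemma}

\begin{proof}
Put $d_{k}:=\Vert x^{k}-u^{k}\Vert$. For $k\geq n$ we have
$d_{k}\leq\Vert x^{k}-u^{n}\Vert\leq d_{n}$, so $\{x^{k}\}$ is bounded and
$d_{k}$ decreases to a limit $d\geq0$. Let $w$ be any weak cluster point of
$\{x^{k}\}$. As $w\in S$, we have $\Vert x^{k}-w\Vert\geq d_{k}\geq d$. Hence,
for $k\geq n$,
\begin{equation}
\Vert w-u^{n}\Vert^{2}+2\langle x^{k}-w,w-u^{n}\rangle=\Vert x^{k}-u^{n}
\Vert^{2}-\Vert x^{k}-w\Vert^{2}\leq d_{n}^{2}-d^{2}. \label{eq:key}
\end{equation}
Letting $k\rightarrow\infty$ along a subsequence with
$x^{k}\rightharpoonup w$, we get $\Vert w-u^{n}\Vert^{2}\leq d_{n}^{2}-d^{2}$.
So $u^{n}\rightarrow w$. Thus the bounded sequence $\{x^{k}\}$ has exactly one
weak cluster point, $x^{\ast}:=\lim_{n}u^{n}$, and therefore converges weakly
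to it.
\end{proof}

\begin{remark}
\label{rem:credit}1. The inverse strong monotonicity (\ref{eq:res}) of the
residual is known; see Zhao and Li \cite{zl} and Facchinei and Pang
\cite[Section 12.1]{fp}. The half-space argument in (i) is that of
\cite[Proposition 4.23]{bc}, and (iii) is a special case of Browder's
demiclosedness principle \cite[Theorem 4.27]{bc}. Adding up the decrements
(ii) over the substeps of an iteration, as we do below, is a standard device
\cite{bb,Combettes}.

2. For closed and convex $S$, the statement of Lemma \ref{lem:key} is known
\cite[Fact 2.1(ix)]{bdm}. The identity in (\ref{eq:key}) is the one behind
Opial's property of Hilbert space \cite{Opial}. The closest relative of our
proof is the theory of asymptotic centers, in which $P_{S}(x^{k})$ is shown to
converge to the minimizer of $\limsup_{k}\Vert x^{k}-\cdot\Vert$ over $S$, and
this minimizer is related to weak limits; see \cite[Proposition 11.18]{bc} and
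\cite[Fact 3.3]{ab}. In (\ref{eq:key}) we compare $u^{n}$ directly with $w$,
so neither that minimizer nor the limit of $\{u^{n}\}$ has to be constructed
beforehand.

3. The proof of Lemma \ref{lem:key} uses neither (\ref{eq:proj}) nor the
convexity or closedness of $S$. It does not pass through (b), which is false
for Fej\'{e}r-monotone sequences at this level of generality: take
$S=\{-1,1\}\subset\mathbb{R}$, $x^{k}=0$ and $u^{k}=(-1)^{k}$. The saving comes
from using $w\in S$ at the outset.
\end{remark}

\section{The Algorithm\label{sec:alg}}

We return to Problem \ref{prob}. The hypotheses and the method are exactly
those of \cite[Section 3]{cgr}.

\begin{condition}
\label{cond:a}$f$ is $\alpha_{1}$-ism and $g$ is $\alpha_{2}$-ism.
\end{condition}

\begin{condition}
\label{cond:b}$0<\lambda<2\alpha$, with $\alpha:=\min\{\alpha_{1},\alpha_{2}\}$.
\end{condition}

\begin{condition}
\label{cond:c}The solution set $\Gamma$ is nonempty.
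\end{condition}

\begin{algorithm}
\label{alg}$\left.  {}\right.  $

\textbf{Initialization:} Take any $x^{0}\in\mathcal{H}$.

\textbf{Iterative step:} For $k\geq0$, set
\begin{equation}
y^{k}=P_{Q}\left(  x^{k}-\lambda g(x^{k})\right)  \quad\text{and}\quad
x^{k+1}=P_{C}\left(  y^{k}-\lambda f(y^{k})\right)  .
\end{equation}
\end{algorithm}

\begin{theorem}
[Censor, Gibali and Reich]\label{thm:main}Under Conditions
\ref{cond:a}--\ref{cond:c}, the set $\Gamma$ is closed and convex, and for each
sequence $\{x^{k}\}_{k=0}^{\infty}$ produced by Algorithm \ref{alg} there is
$x^{\ast}\in\Gamma$ such that
\begin{equation}
x^{k}\rightharpoonup x^{\ast}\quad\text{and}\quad P_{\Gamma}(x^{k})\rightarrow
x^{\ast}.
\end{equation}
\end{theorem}

\begin{proof}
Both $f$ and $g$ are $\alpha$-ism, so Lemma \ref{lem:res} applies, with the
same $c$, to the residuals $F$ of $(C,f)$ and $G$ of $(Q,g)$. By part (i),
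$\Gamma=F^{-1}(0)\cap G^{-1}(0)$ is closed and convex. Since
$y^{k}=x^{k}-G(x^{k})$ and $x^{k+1}=y^{k}-F(y^{k})$, two applications of part
(ii) give, for every $z\in\Gamma$,
\begin{equation}
\Vert x^{k+1}-z\Vert^{2}\leq\Vert x^{k}-z\Vert^{2}-c\Vert G(x^{k})\Vert
^{2}-c\Vert F(y^{k})\Vert^{2}. \label{eq:fejer}
\end{equation}
So $\{x^{k}\}$ is Fej\'{e}r-monotone with respect to $\Gamma\neq\emptyset$,
hence bounded, and summing (\ref{eq:fejer}) over $k$ shows that
$G(x^{k})\rightarrow0$ and $F(y^{k})\rightarrow0$. If
$x^{k_{j}}\rightharpoonup w$, then the bounded sequence
$y^{k_{j}}=x^{k_{j}}-G(x^{k_{j}})$ also converges weakly to $w$. Part (iii)
yields $G(w)=F(w)=0$, that is, $w\in\Gamma$. Now apply Lemma \ref{lem:key} with
$S=\Gamma$ and $u^{k}=P_{\Gamma}(x^{k})$.
\end{proof}

\begin{remark}
1. Because $x^{k}-y^{k}\rightarrow0$, we have $y^{k}\rightharpoonup x^{\ast}$
as well.

2. The proof establishes no property of the composition of
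$P_{C}(I-\lambda f)$ and $P_{Q}(I-\lambda g)$ as an operator. In particular, we
never need to know that it is averaged or what its fixed points are.
\end{remark}

\section{The general CSVIP\label{sec:general}}

The same two lemmata cover the sequential and parallel methods of
\cite[Section 4]{cgr}. For $i=1,2,\ldots,N$, let $C_{i}\subset\mathcal{H}$ be
nonempty, closed and convex, and let
$f_{i}:\mathcal{H}\rightarrow\mathcal{H}$ be $\alpha_{i}$-ism. Put
$\alpha:=\min_{i}\alpha_{i}$, fix $\lambda\in(0,2\alpha)$, and write
\[
T_{i}:=P_{C_{i}}(I-\lambda f_{i}),\qquad r_{i}:=I-T_{i},\qquad\Psi
:=\bigcap_{i=1}^{N}SOL(C_{i},f_{i}).
\]

\begin{algorithm}
\label{alg:seq}$\left.  {}\right.  $

\textbf{Initialization:} Take any $x^{0}\in\mathcal{H}$.

\textbf{Iterative step:} For $k\geq0$, set
$x^{k+1}=T_{N}\cdots T_{2}T_{1}(x^{k})$.
\end{algorithm}

\begin{algorithm}
\label{alg:par}$\left.  {}\right.  $

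\textbf{Initialization:} Take any $x^{0}\in\mathcal{H}$ and positive weights
$\omega_{1},\ldots,\omega_{N}$ with sum $1$.

\textbf{Iterative step:} For $k\geq0$, set
$x^{k+1}=\sum_{i=1}^{N}\omega_{i}T_{i}(x^{k})$.
\end{algorithm}

\begin{theorem}
If $\Psi\neq\emptyset$, then for each sequence $\{x^{k}\}_{k=0}^{\infty}$
produced by Algorithm \ref{alg:seq} or Algorithm \ref{alg:par} there is
$x^{\ast}\in\Psi$ such that $x^{k}\rightharpoonup x^{\ast}$ and
$P_{\Psi}(x^{k})\rightarrow x^{\ast}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:res}(i), $\Psi=\bigcap_{i}r_{i}^{-1}(0)$ is closed and
convex. Let $v_{i}^{k}$ be the point to which $T_{i}$ is applied in step $k$.
Thus $v_{i}^{k}=x^{k}-\sum_{l<i}r_{l}(v_{l}^{k})$ in Algorithm \ref{alg:seq},
for which we put $\omega_{i}:=1$, and $v_{i}^{k}=x^{k}$ in Algorithm
\ref{alg:par}. For every $z\in\Psi$,
\[
\Vert x^{k+1}-z\Vert^{2}\leq\Vert x^{k}-z\Vert^{2}-c\sum_{i=1}^{N}\omega
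_{i}\Vert r_{i}(v_{i}^{k})\Vert^{2}.
\]
This is Lemma \ref{lem:res}(ii), applied $N$ times in succession in the first
case and combined with the convexity of $\Vert\cdot\Vert^{2}$ in the second.
Hence $\{x^{k}\}$ is Fej\'{e}r-monotone with respect to $\Psi$ and bounded,
$r_{i}(v_{i}^{k})\rightarrow0$, and $v_{i}^{k}-x^{k}\rightarrow0$ for each $i$.
By Lemma \ref{lem:res}(iii), every weak cluster point of $\{x^{k}\}$ lies in
$\Psi$, and Lemma \ref{lem:key} completes the proof.
\end{proof}

\begin{remark}
The parallel methods in \cite{cgr} are stated with nonnegative weights, but
zero weights have to be excluded. For $\mathcal{H}=C_{1}=\mathbb{R}$,
$C_{2}=\{0\}$, $f_{1}=f_{2}=0$, $(\omega_{1},\omega_{2})=(1,0)$ and $x^{0}=1$,
all iterates equal $1$, whereas $\Psi=\{0\}$. Theorem \ref{thm:main} involves
no weights and is unaffected.
\end{remark}

\end{document}
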